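# Pure Coding of Higher-Order Interactions: The Trade-off between Sparsity and Conditioning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pure coding, introduced with pureGAM, turns the fitting of a pure categorical interaction into unconstrained least squares. The cost of a gradient step depends on the number $s$ of nonzeros in a record's code, and the convergence guarantee depends on the condition number $\kappa$. We determine, up to logarithmic factors, how far the two can be improved together at every fixed order $k\ge3$. Consider $k$ features with $l$ levels each and $N\ge2l^k$ records that leave no cell empty. For $1\le\kappa\le N/l$, the best sparsity that can be guaranteed is

$$\min\{l^{k-1},\ N/(l\kappa)\}$$

up to powers of $\log l$. The upper bound uses at most $2l^k$ coordinates. The lower bound holds on a single frequency table, for all $\kappa$ and any number of coordinates. For orthonormal codings we obtain the exact worst-case order $\Theta(l^{k-1})$ at every fixed $k\ge2$.

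## KEYWORDS

Pure Coding; Functional ANOVA; Categorical Interactions; Sparse Null Bases; Lower Bounds

**Table 1: Pure codings of an order-$k$ interaction with no empty cell**

| Result | Condition number | Nonzeros per record | Scope |
|---|---|---|---|
| Original coding [16] | $l^k$ on the uniform table | up to $(l-1)^k$ | $l\ge3$ |
| Theorem 3.1 | $1$ | $\le4(l-1)^{k-1}$ | $k\ge2$, every table |
| Theorem 3.2 | $\le\kappa$ | $O\big(\frac{N}{l\kappa}\log l+\log^kl\big)$ | $k\ge2$, every table |
| Theorem 3.3 | $\le\kappa$ | $\Omega\big(\min\{l^{k-1},\frac N{l\kappa}\}/\log^{11}l\big)$ | $k\ge3$, $N\ge2l^k$, some table |
| Theorem 3.4 | $\le\kappa$ | $\Omega(l^{k-1})$ | $k\ge3$, $N\ge\kappa l^{2k-1}$, some table |
| Theorem 3.5 | $1$ | $\Omega(l)$ | $k=2$, most tables with counts in $[l,2l]$ |

Upper bounds hold for every record. Lower bounds hold for the average record.

## 1 INTRODUCTION

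An interaction is *pure* if it is orthogonal, under the data distribution, to every function of a proper subset of its features [10]. For categorical features, pureGAM [16] enforces this through a *pure coding*, a feature map whose coordinates span the pure functions. Its authors point out that training then reduces to a linear problem suited to accelerated gradient methods, and they emphasize interactions beyond pairs.

However, a spanning set need not be a good coordinate system. Rescaled one-hot encoding has one nonzero per record and condition number one, but it is not pure. The original pure coding has condition number $l^k$ even on balanced data. We ask whether a better pure coding can be both sparse and well-conditioned. Table 1 summarizes the answer. Specifically:

**Attainability.** Every table without empty cells has an orthonormal pure coding with $O(l^{k-1})$ nonzeros per record. Accepting condition number $\kappa$ allows about $N/(l\kappa)$ nonzeros, down to a polylogarithmic number.

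**Optimality.** For $k\ge3$ and $N\ge2l^k$, there is a table on which these options cannot be improved by more than logarithmic factors. Thus two records per cell on average can force every coding with bounded condition number to have nearly $l^{k-1}$ nonzeros per record. The obstruction is purely numerical: the same table has a pure coding with fewer than $2^k$ nonzeros per record on average.

Our contributions are the following.

1. We construct pure codings along the whole trade-off by averaging over random reference cells.
2. We prove a lower bound for $k\ge3$ that matches up to logarithmic factors, by planting fast Hadamard transforms of many sizes in one table.
3. We determine the worst-case sparsity up to a constant factor in two regimes: $k\ge3$ with $N\ge\kappa l^{2k-1}$, and $k=2$ with $\kappa=1$.

## 2 RELATED WORK

**Pure coding.** The coding of [16] is closely related to weighted effect coding [18]. Ferrere et al. [7] give a closed form at every order and use it to compute the categorical functional ANOVA. These works concern which functions the coding represents. We know of no earlier bound relating sparsity and conditioning over all pure codings.

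**Sparse null bases.** A pure coding spans the null space of the marginal constraints. Finding a sparsest null basis is NP-hard in general [4]. The bisection behind Theorem 3.1 is a known technique from nested dissection [15] and multiwavelets [1, 17]. Our contribution at this endpoint is the matching lower bound.

**Cycles of graphs and complexes.** Pure pairwise interactions correspond to circulations on a bipartite graph. Every $n$-vertex graph has a binary cycle basis using each edge $O(\log n)$ times [11], improving the $O(\log^2n)$ bound of [8]. In contrast, there are 2-complexes with $n$ vertices whose nonzero binary cycles all have $\Omega(n^2)$ faces [2, 6]. This is the closest earlier obstruction. It relies on missing faces, which correspond to empty cells. Our tables have no empty cells, and their pure functions are spanned by functions supported on $2^k$ cells.

**Techniques.** Encoding linear equations in complexes appears in [5, 8], and compressing a complex by randomly coloring its vertices is due to Newman [12]. We adapt both ideas to tables. Our equations come from subsampled orthogonal transforms [14] and from expanders [3]. Random sparse matrices of bounded degree lose polynomial factors in the Euclidean norm [9], which is why the full trade-off uses the transforms.

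## 3 APPROACH

Throughout, $k$ is fixed and $l\ge2$. The positive constants $c,C$ depend only on $k$ and may change between occurrences. Proofs are in Appendix A.

### 3.1 Modeling

The *cells* are the elements of $\Omega=[l]^k$. A *table* assigns an integer count $n(x)\ge1$ to each cell and has $N=\sum_xn(x)$ records. A *line* is a set of $l$ cells obtained by fixing all but one coordinate. For an array $g\in\mathbb R^\Omega$, write $g(F)=\sum_{x\in F}g(x)$, and let $\partial g$ be the vector of its line sums. The space $Z=\ker\partial$ has dimension $(l-1)^k$.

**Definition 1.** *A function $f$ on $\Omega$ is pure if $nf\in Z$. A pure coding is a finite list $\boldsymbol e=(e_1,\dots,e_J)$ of pure functions that spans all pure functions.*

The first sentence is the discrete empirical pureness condition of [16]. We allow redundant coordinates.

**Definition 2.** *The width and the mean width of $\boldsymbol e$ are*

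$$s(\boldsymbol e)=\max_x\|\boldsymbol e(x)\|_0,\qquad \bar s(\boldsymbol e)=\frac1N\sum_xn(x)\|\boldsymbol e(x)\|_0,$$

*where $\|\cdot\|_0$ counts nonzeros. Its condition number $\operatorname{cond}(\boldsymbol e)$ is the ratio $\lambda_{\max}/\lambda_{\min}$ of the extreme nonzero eigenvalues of $\sum_xn(x)\boldsymbol e(x)\boldsymbol e(x)^T$.*

We work with the *columns* $g_j=ne_j\in Z$ and the inner product $\langle g,g'\rangle_n=\sum_xg(x)g'(x)/n(x)$. The same notation is used for other positive weights, and an unmarked norm is Euclidean. The singular value decomposition gives

$$\lambda_{\min}\|h\|_n^2\le\sum_j\langle g_j,h\rangle_n^2\le\lambda_{\max}\|h\|_n^2, \tag{1}$$

where the left inequality holds for $h\in Z$ and the right one for all $h$. It also shows that $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme values, over nonzero $g\in Z$, of

$$\|g\|_n^2/\nu(g),\qquad \nu(g):=\min\Big\{\|\eta\|^2:\sum_j\eta_jg_j=g\Big\}. \tag{2}$$

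For cells $x,y$, define

$$[x,y]:=\bigotimes_{i=1}^k(\delta_{x_i}-\delta_{y_i})\in Z. \tag{3}$$

Every cell is in the support of such an array, so $\bar s(\boldsymbol e)\ge1$ always.

Up to scaling, the original coding consists of the columns $[x,y]$, where $y$ is a fixed reference cell and $x$ differs from $y$ in every coordinate. For $k\ge3$ we read formula (27) of [16] as this alternating sum over all $2^k$ corners, in agreement with [7].

### 3.2 Sparse Pure Codings

**Theorem 3.1.** *Let $k\ge2$. Every table has a pure coding with exactly $(l-1)^k$ coordinates, condition number $1$, and width at most $4(l-1)^{k-1}$.*

**Theorem 3.2.** *Let $k\ge2$ and $\kappa\ge1$. Every table has a pure coding with at most $2l^k$ coordinates such that*

$$\operatorname{cond}(\boldsymbol e)\le\kappa,\qquad s(\boldsymbol e)\le C\Big(\frac N{l\kappa}\log l+\log^kl\Big).$$

A Haar basis handles the cells whose counts are at most about $\kappa$. The remaining cells receive their own columns, which we make pure by averaging (3) over random reference cells. About $N/\kappa$ references suffice in total. A reference affects only cells that share a coordinate with it, which explains the factor $1/l$.

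### 3.3 Tables with No Good Coding

**Theorem 3.3.** *Let $k\ge3$ and $N\ge2l^k$. There is a table with $N$ records on which every pure coding satisfies*

$$\bar s(\boldsymbol e)\ge\frac c{\log^{11}l}\min\Big\{l^{k-1},\ \frac N{l\operatorname{cond}(\boldsymbol e)}\Big\}.$$

With more records, the logarithms can be removed.

**Theorem 3.4.** *Let $k\ge3$, $\kappa\ge1$ and $N\ge\kappa l^{2k-1}$. There is a table with $N$ records on which every pure coding with $\operatorname{cond}(\boldsymbol e)\le\kappa$ has $\bar s(\boldsymbol e)\ge c\,l^{k-1}$.*

Both theorems rest on three lemmas. The first concerns a set of frequent cells on which sparse arrays have large line sums. A sparse column must cancel those sums using rare cells, and the condition number limits how much all columns together can do so.

**Lemma 3.1.** *Let $S\subseteq\Omega$ be nonempty. Suppose that:*

- *$n\ge R$ on $S$, and $n=1$ on all other cells of the lines that meet $S$;*
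- *the arrays in $Z$ supported on $S$ form a space of dimension at least $d$;*
- *$\|g\|^2\le A\|\partial g\|^2$ for every $g$ supported on at most $t$ cells of $S$.*

*Then every pure coding with $\operatorname{cond}(\boldsymbol e)\le\dfrac{dR}{2kA|S|l}$ has $\bar s(\boldsymbol e)\ge\dfrac{Rtd}{2N}$.*

The second lemma plants a sparse linear system in the line sums. It is the only step that needs $k\ge3$. Say that a matrix has *degree at most $\Delta$* if its entries lie in $\{0,\pm1\}$ and each row and column has at most $\Delta$ nonzeros. We call its columns *variables*.

**Lemma 3.2.** *Let $k\ge3$, and let $H$ have $M$ variables and degree at most $\Delta$. There is a constant $K=K(k,\Delta)$ and a random set $\mathcal V$ of variables, each equipped with a $\pm1$ array $W_v$ on a nonempty set $S_v\subseteq\Omega$ of at most $K$ cells, such that:*

*(a) Each variable is missing from $\mathcal V$ with probability at most $K(M/l^{k-1}+1/l)$.*

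*(b) The sets $S_v$ are disjoint. A line meets two of them only if their variables occur in a common row of $H$.*

*(c) If $a$ is supported on $\mathcal V$ and $Ha=0$, then $\sum_va_vW_v\in Z$.*

*(d) For every $g$ supported on $\bigcup_vS_v$, there is a vector $a$, supported on those $v\in\mathcal V$ with $g|_{S_v}\neq0$, such that*

$$\Big\|g-\sum_va_vW_v\Big\|^2+\|Ha\|^2\le K\|\partial g\|^2.$$

The third lemma supplies the systems.

**Definition 3.** *A matrix $H$ is a $(d,t,A)$-system if $\dim\ker H\ge d$ and $\|a\|^2\le A\|Ha\|^2$ whenever $\|a\|_0\le t$.*

**Lemma 3.3.** *For every integer $b$ above an absolute constant $b_0$, there exist:*

*(a) a $(4^b/2,\ c4^b/b^4,\ Cb^2)$-system with $(2b+1)4^b$ variables and degree at most $6$;*

*(b) an $(8b,\ cb,\ Cb)$-system with at most $16b$ variables and degree at most $1024$.*

### 3.4 Pairwise Interactions

Theorem 3.1 also has the optimal order for pairs, for an algebraic reason.

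**Theorem 3.5.** *Let $k=2$ and let $l$ be sufficiently large. For all but a fraction $l^{-l^2/10}$ of the tables with counts in $\{l,\dots,2l\}$, every pure coding with condition number $1$ has $\bar s(\boldsymbol e)\ge l/40$.*

### 3.5 Analysis and Discussion

*3.5.1 Comparison with the original coding.* A cell that agrees with the reference in $j$ coordinates has $(l-1)^j$ nonzeros. The mean width, averaged over all references, is therefore $(2(l-1)/l)^k$, so some reference gives $\bar s<2^k$. On the uniform table the Gram matrix is proportional to $(I_{l-1}+\mathbf1\mathbf1^T)^{\otimes k}$, whose condition number is $l^k$ for $l\ge3$.

Theorem 3.2 guarantees condition number $N/l$ with width $O(\log^kl)$ on every table. For $k\ge3$ and $N\ge2l^k$, Theorem 3.3 shows that codings of polylogarithmic mean width can improve this guarantee only by logarithmic factors.

*3.5.2 Choosing a point on the trade-off.* The usual cost bound for accelerated gradient descent, per record and per digit of accuracy, is proportional to $\bar s\sqrt{\operatorname{cond}}$. For $k\ge3$ and $N\ge2l^k$, its best guaranteed value is

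$$\min\{l^{k-1},\ \sqrt{N/l}\}$$

up to powers of $\log l$. The upper bound follows by taking $\kappa=1$ or $\kappa=N/l$. The lower bound follows from Theorem 3.3, since $\bar s\sqrt{\operatorname{cond}}$ is at least both $\bar s$ and $\sqrt{\bar s\cdot\operatorname{cond}}$.

*3.5.3 Scope.* The results concern explicit codings of one component. They are not running-time lower bounds for solvers that apply a coding in factored form. The tables in Theorems 3.3 and 3.4 are worst cases, and the coding in Theorem 3.2 may be redundant. For pairs we claim optimality only at $\kappa=1$. Indeed, on the tables of Theorem 3.5 the Haar columns of Appendix A.1 have condition number at most $2$ and width at most $\lceil\log_2l\rceil^2$.

## CONCLUSION

For fixed $k\ge3$ and $N\ge2l^k$ records with no empty cell, a pure coding must in the worst case have width about $l^{k-1}$, or width times condition number about $N/l$. Both alternatives are attained up to logarithmic factors. We leave open the exact powers of the logarithm, and whether the intermediate range can be attained without redundant coordinates.

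## A PROOFS OF THEOREMS AND LEMMAS

Besides scalar Chernoff bounds, we use three published results.

**Matrix Bernstein [19].** Let $X_i$ be independent centered $d_1\times d_2$ matrices with $\|X_i\|\le L$. Suppose that $\sum\mathbb EX_iX_i^T$ and $\sum\mathbb EX_i^TX_i$ have norm at most $v$. Then

$$\Pr\Big[\big\|\textstyle\sum X_i\big\|\ge u\Big]\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{v+Lu/3}\Big).$$

**Restricted isometry [14].** Let $U$ be an $m\times m$ orthogonal matrix with entries $\pm m^{-1/2}$. Let $\Gamma$ contain each row independently with probability $q/m$, where $Ct\log^4m\le q\le m$ for a suitable absolute constant $C$. With probability at least $3/4$, every $a$ with $\|a\|_0\le t$ satisfies $\|(Ua)_\Gamma\|^2\ge\frac q{2m}\|a\|^2$.

**Zero patterns [13].** A list of polynomials in $v$ variables whose degrees sum to $D$ has at most $\binom{D+v}v\le(D+1)^v$ patterns of vanishing and nonvanishing.

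### A.1 Proof of Theorem 3.1

For a box $B\subseteq\Omega$ with side lengths $m_1,\dots,m_k$, let $Z(B)$ consist of the arrays in $Z$ supported on $B$. Its dimension is $\prod_i(m_i-1)$. If some side has length one, stop.

Otherwise, bisect side $i$ to obtain boxes $B'$ and $B''$. The spaces $Z(B')$ and $Z(B'')$ have disjoint supports. The $n$-orthogonal complement of their sum in $Z(B)$ has dimension $\prod_{j\ne i}(m_j-1)$. Take an $n$-orthonormal basis of this complement and recurse on $B'$ and $B''$. Starting from $\Omega$, this produces an orthonormal basis of $Z$.

Bisect the sides in the cyclic order $1,\dots,k$. Each bisection at least halves $m_i-1$. The $i$th split in round $j\ge0$ therefore contributes at most $(l-1)^{k-1}2^{-j(k-1)-(i-1)}$ columns per box. A cell belongs to at most one box at each depth. Summing over $i$ and $j$ gives width at most $4(l-1)^{k-1}$. □

For $k=1$ and $n\equiv1$, the same construction gives a Haar basis of the zero-sum vectors, with width at most $\lceil\log_2l\rceil$. Its $k$-fold tensor products form a Euclidean orthonormal basis $(z_i)$ of $Z$, with width at most $\lceil\log_2l\rceil^k$. We call these the *Haar columns*.

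### A.2 Proof of Theorem 3.2

Put $C_0=2(k+1)(1+2^{k+1})^4$. If $\kappa<C_0$, Theorem 3.1 suffices because $N\ge l^k$. Otherwise put $\theta=\kappa/C_0\ge1$.

**Step 1: Separate the frequent cells.** Let $S=\{x:n(x)>\theta\}$. Define $w=n/\theta$ on $S$ and $w=0$ elsewhere. Then

$$|S|\le T:=w(\Omega)\le N/\theta.$$

The weight $n'=1+w$ satisfies $n'/2\le n\le\theta n'$. By (2), it is enough to find columns whose condition number for $\|\cdot\|_{n'}$ is at most $C_0/2$.

Let $P_i$ average along coordinate $i$, so that $P=\prod_i(I-P_i)$ is the Euclidean projection onto $Z$. For arrays $h$ supported on $S$, define

$$\|h\|_w^2=\sum_{x\in S}\frac{h(x)^2}{w(x)},\qquad \|h\|_*^2=\|h\|_w^2+\|(I-P)h\|^2.$$

Minimizing cell by cell gives $\|g\|_{n'}^2=\min_h(\|g-h\|^2+\|h\|_w^2)$. For $g\in Z$, split $g-h$ into the orthogonal parts $g-Ph$ and $-(I-P)h$. This gives

$$\|g\|_{n'}^2=\min\{\|z\|^2+\|h\|_*^2:\ g=z+Ph,\ z\in Z,\ h\in\mathbb R^S\}. \tag{4}$$

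**Step 2: Choose a basis on $S$.** For nonempty $I\subseteq[k]$, an *$I$-flat* is obtained by fixing the coordinates outside $I$. Let $\mu_Ih$ be the vector of sums of $h$ over the $I$-flats. Call a flat $F$ *loaded* if $w(F)>|F|$. The $I$-flats partition $\Omega$, so the total number $r$ of loaded flats is at most $2^kT/l$.

Let $\mathcal H\subseteq\mathbb R^S$ consist of the arrays that sum to zero on every loaded flat. Cauchy–Schwarz on each unloaded flat gives

$$\|\mu_Ih\|^2\le l^{|I|}\|h\|_w^2\qquad(h\in\mathcal H). \tag{5}$$

We have $I-P\preceq\sum_iP_i$ and $\|P_ih\|^2=\|\mu_{\{i\}}h\|^2/l$. Hence $\|h\|_w^2\le\|h\|_*^2\le(k+1)\|h\|_w^2$ on $\mathcal H$.

Bisect $S$ repeatedly, as in A.1, to obtain a $w$-orthonormal basis $h_1,\dots,h_p$ of $\mathcal H$. Write $\operatorname{rk}B$ for the rank of the $r$ constraints restricted to a set $B$. Splitting $B$ into $B'$ and $B''$ contributes $\operatorname{rk}B'+\operatorname{rk}B''-\operatorname{rk}B\le r$ vectors, and a singleton contributes at most one. Each cell therefore lies in at most $1+r\lceil k\log_2l\rceil$ supports.

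Append a $*$-orthonormal basis of the $*$-orthogonal complement of $\mathcal H$. This adds at most $r$ vectors. The completed basis $(h_j)$ of $\mathbb R^S$ satisfies

$$\|\eta\|^2\le\Big\|\sum_j\eta_jh_j\Big\|_*^2\le(k+1)\|\eta\|^2.$$

By (2) and (4), the Haar columns together with the arrays $Ph_j$ have condition number at most $k+1$ for $\|\cdot\|_{n'}$. There are $(l-1)^k+|S|\le2l^k$ of them. It remains to sparsify $Ph_1,\dots,Ph_p$.

**Step 3: Sample reference cells.** Define $C_yh=\sum_xh(x)[x,y]\in Z$. For uniform $y\in\Omega$, we have $\mathbb EC_y=P$. Expanding (3) gives

$$C_yh-h=\sum_{I\ne\emptyset}(-1)^{|I|}(\mu_Ih)\otimes\delta_{y_I}. \tag{6}$$

This difference is supported on cells that share a coordinate with $y$.

For $j\le p$, let $\sigma_j^2=\sum_{I\ne\emptyset}\|\mu_Ih_j\|^2$. Then $\|C_yh_j-h_j\|^2\le2^k\sigma_j^2$. Bessel's inequality gives $\sum_{j\le p}h_j(F)^2\le w(F)$ for every flat, so $\sum_j\sigma_j^2\le2^kT$.

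Put $\Lambda=\log(8l^k)$ and $m_j=\lceil\Lambda(1+\sigma_j^2)\rceil$. Draw independent uniform references $y_{ja}$, and replace $Ph_j$ by

$$g_j=\frac1{m_j}\sum_{a=1}^{m_j}C_{y_{ja}}h_j.$$

The total number of references is $m\le2^{k+2}\Lambda T$.

**Step 4: Bound the condition number.** Let $\Xi$ have columns $g_j-Ph_j$ for $j\le p$. It is the sum of the independent centered matrices

$$X_{ja}=m_j^{-1}(C_{y_{ja}}h_j-Ph_j)\delta_j^T.$$

Each has norm at most $2^{k/2+1}\sigma_j/m_j\le2^{k/2}/\Lambda$. The matrix $\sum\mathbb EX_{ja}^TX_{ja}$ is diagonal, with entries at most $2^k\sigma_j^2/m_j\le2^k/\Lambda$.

For the other variance, let $v\in\mathbb R^\Omega$ be a unit vector, and let $v(\cdot,y_I)$ be its slice with the coordinates in $I$ fixed. By (6) and the adjoint form of (5),

$$\begin{aligned}
\sum_{j,a}\mathbb E\|X_{ja}^Tv\|^2
&\le\frac1\Lambda\sum_j\mathbb E\langle v,C_yh_j-h_j\rangle^2\\
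&\le\frac{2^k}\Lambda\sum_{I\ne\emptyset}\mathbb E\sum_j\langle v(\cdot,y_I),\mu_Ih_j\rangle^2\\
&\le\frac{2^k}\Lambda\sum_{I\ne\emptyset}l^{|I|}\,\mathbb E\|v(\cdot,y_I)\|^2\le\frac{4^k}\Lambda.
\end{aligned}$$

Matrix Bernstein now gives $\|\Xi\|\le2^{k+1}$, except with probability $2l^ke^{-\Lambda}=1/4$.

The columns of $\Xi$ lie in $Z$, so the Haar coefficients can absorb them. Precisely, let $\mathsf Z$ be the matrix of Haar columns. Coefficients $(\zeta,\eta)$ in the new family represent the same array as $(\zeta+\mathsf Z^T\Xi\eta_{\le p},\eta)$ in the old family. This map and its inverse have norm at most $1+\|\Xi\|$. By (2), the new condition number is at most $(k+1)(1+2^{k+1})^4=C_0/2$.

**Step 5: Bound the width.** A binomial variable $Y$ satisfies $\Pr[Y\ge u]\le2^{-u}$ for $u\ge6\mathbb EY$. Thus, with probability at least $3/4$, each of the $kl$ coordinate values occurs in at most $6m/l+\log_2(4kl)$ references. Fix an outcome for which this event and the event of Step 4 both hold. The width is at most

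$$\lceil\log_2l\rceil^k+\big(1+r\lceil k\log_2l\rceil\big)+r+k\big(6m/l+\log_2(4kl)\big).$$

The terms count the Haar columns, the supports of $h_1,\dots,h_p$, the appended columns, and the references. Their sum is at most $C((T/l)\log l+\log^kl)$, and $T\le C_0N/\kappa$. □

### A.3 Proof of Lemma 3.1

Scale the coding so that $\lambda_{\min}=1$ and $\lambda_{\max}=\kappa:=\operatorname{cond}(\boldsymbol e)$. Call a column *short* if it has at most $t$ nonzeros on $S$, and *long* otherwise. Let $\mathcal L$ be the set of lines meeting $S$, so $|\mathcal L|\le k|S|$.

Every column has zero line sums, and $n=1$ on $L\setminus S$ for $L\in\mathcal L$. A short column therefore satisfies

$$\|g_j1_S\|_n^2\le\frac AR\sum_{L\in\mathcal L}g_j(L\cap S)^2=\frac AR\sum_{L\in\mathcal L}\langle g_j,1_{L\setminus S}\rangle_n^2.$$

Since $\|1_{L\setminus S}\|_n^2\le l$, the right inequality in (1) gives

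$$\sum_{j\text{ short}}\|g_j1_S\|_n^2\le\frac{Ak|S|\kappa l}R\le\frac d2.$$

Let $U$ consist of the arrays in $Z$ that are supported on $S$ and $n$-orthogonal to every long column. Apply the left inequality in (1) to an orthonormal basis $(u_i)$ of $U$, and then use Bessel's inequality:

$$\dim U\le\sum_{j\text{ short}}\sum_i\langle g_j,u_i\rangle_n^2\le\sum_{j\text{ short}}\|g_j1_S\|_n^2\le\frac d2.$$

Each long column imposes one constraint on a space of dimension at least $d$. Hence there are at least $d/2$ long columns. Each is nonzero on more than $Rt$ records. □

### A.4 Proof of Lemma 3.2

We first build the arrays in a grid of formal symbols, and then map the symbols into $[l]$.

**The arrays.** Give each row $\rho$ of $H$ one new symbol in each coordinate, forming a *row cell* $x_\rho$. Give each variable $v$ its own symbols, indexed by $\mathbb Z/2\Delta$ in the first two coordinates and by $\{0,1\}$ in the others. In these symbols define

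$$Q_v=\sum_{a\in\mathbb Z/2\Delta}\delta_a\otimes(\delta_a-\delta_{a+1})\otimes(\delta_0-\delta_1)^{\otimes(k-2)}.$$

A line meeting the support of $Q_v$ contains exactly two of its cells, with opposite signs. Joining these pairs gives a connected graph, the product of a cycle and a cube.

Suppose that $H_{\rho v}$ is the $j$th nonzero in column $v$. Let $y_{v\rho}$ be the cell $(2j,2j,0,\dots,0)$ if this entry is $1$, and $(2j,2j+1,0,\dots,0)$ if it is $-1$. Then $Q_v(y_{v\rho})=H_{\rho v}$, and no two of these cells share a line. The array

$$Q_v-\sum_{\rho:H_{\rho v}\ne0}H_{\rho v}[y_{v\rho},x_\rho] \tag{7}$$

has zero line sums and vanishes at each $y_{v\rho}$. Let $W_v$ be (7) with the row cells set to zero, and let $S_v$ be its support. In effect, each $y_{v\rho}$ is replaced by a *tube*, consisting of the $2^k-2$ corners of $[y_{v\rho},x_\rho]$ other than $y_{v\rho}$ and $x_\rho$.

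Call a line meeting $S_v$ *private* if one of its fixed coordinates is a symbol of $v$. Every other line meeting $S_v$ passes through a row cell $x_\rho$ with $H_{\rho v}\ne0$. We need three facts.

1. *A private line contains exactly two cells of $S_v$, with opposite signs, and no cell of another $S_{v'}$.* If its fixed coordinates include a row symbol, both cells lie in one tube. Otherwise the line contains two cells of $\operatorname{supp}Q_v$, and at most one of them has been replaced by a tube cell. The signs are opposite because the line contains no row cell.

2. *A line through $x_\rho$ contains at most one cell of $S_v$, and its $W_v$-sum is $(-1)^kH_{\rho v}$.* This follows directly from (7).

3. *The private lines connect $S_v$.* A tube is a $k$-cube with two opposite vertices removed, which is connected for $k\ge3$. It is joined to all the former neighbors of the cell it replaces.

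Facts 1 and 2 give (b) and (c).

For (d), let $a_v$ be the value of $g/W_v$ at a fixed cell of $S_v$. Across a private line, $g/W_v$ changes by plus or minus the line sum of $g$. By Fact 3 and the bounded size of $S_v$, the error $\varepsilon=g-\sum_va_vW_v$ satisfies $\|\varepsilon\|^2\le K'\|\partial g\|^2$ for some $K'=K'(k,\Delta)$.

For a line $L$ through $x_\rho$, Fact 2 gives $(-1)^k(Ha)_\rho=g(L)-\varepsilon(L)$. Each such line contains at most $\Delta$ cells of $\bigcup_vS_v$. Taking one line per row, all in the same direction, yields $\|Ha\|^2\le2\|\partial g\|^2+2\Delta\|\varepsilon\|^2$. This proves (d).

**Mapping into $[l]^k$.** Replace every symbol by an independent uniform element of $[l]$. Discard $v$ if a line meeting $S_v$ has the same image as a different line meeting some $S_{v'}$, where $v'=v$ is allowed. Let $\mathcal V$ be the set of remaining variables.

Two distinct parallel lines have the same image with probability at most $1/l$. If they have no fixed symbol in common, the probability is $l^{-(k-1)}$. The latter case applies unless $v'=v$ or the two variables share a row, which leaves at most $1+\Delta^2$ exceptional $v'$. Only boundedly many lines meet each $S_v$, so a union bound gives (a).

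The map is injective on the lines meeting $\bigcup_{v\in\mathcal V}S_v$. A cell is determined by its lines, so the map is also injective on these cells and creates no new incidences between them and the lines. Properties (b)–(d) therefore hold for the images. □

### A.5 Proof of Lemma 3.3

**(a)** Let $m=4^b$. Let $U$ be the $b$th tensor power of an orthogonal $4\times4$ matrix with entries $\pm1/2$. Then $U=B_b\cdots B_1$, where each $B_i$ is orthogonal with four entries $\pm1/2$ in each row and column.

Apply the restricted isometry result with $q=m/4$. By Markov's inequality, $|\Gamma|\le m/2$ with probability at least $1/2$. Thus there is a set $\Gamma$ of at most $m/2$ rows such that

$$\|(Ua_0)_\Gamma\|^2\ge\|a_0\|^2/8\quad\text{whenever }\|a_0\|_0\le cm/b^4. \tag{8}$$

Take variables $a_0,\dots,a_b,a_1',\dots,a_b'\in\mathbb R^m$, and let $H$ be the matrix of the equations

$$a_i-a_i'=0,\qquad a_i+a_i'-2B_ia_{i-1}=0\quad(1\le i\le b),\qquad (a_b)_\Gamma=0.$$

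It has degree at most $6$ and nullity $m-|\Gamma|\ge m/2$.

For any assignment $a$, the vector $a_i-B_ia_{i-1}$ is the average of the two residuals at stage $i$. Hence $\sum_i\|a_i-B_ia_{i-1}\|^2\le\|Ha\|^2$. Telescoping and orthogonality give

$$\|a_i-B_i\cdots B_1a_0\|\le\sqrt b\,\|Ha\|.$$

If $\|a\|_0\le cm/b^4$, then (8) gives $\|a_0\|\le\sqrt8(1+\sqrt b)\|Ha\|$. Each $a_i$ and $a_i'$ consequently has norm at most $C\sqrt b\,\|Ha\|$. Summing the squares gives $\|a\|^2\le Cb^2\|Ha\|^2$.

**(b)** Take $16b$ variables and four groups of $b$ rows. Place each variable, with coefficient one, in an independent uniform row of each group.

If $j$ variables touch fewer than $5j/2$ rows, more than $3j/2$ of their $4j$ choices repeat an earlier choice. For $j\le b$, the probability that some set of $j$ variables does so is at most

$$(16eb/j)^j\,2^{4j}(j/b)^{3j/2}=\big(256e\sqrt{j/b}\big)^j.$$

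For a small absolute constant $\delta$, the sum over $1\le j\le\delta b$ is at most $1/3$.

Delete every variable that lies in a row with at least $1024$ other variables. By Markov's inequality, each variable is deleted with probability at most $1/16$. More than $4b$ are therefore deleted with probability at most $1/4$. Fix an outcome avoiding both bad events. The remaining matrix has degree at most $1024$ and nullity at least $12b-4b=8b$.

Let $\|a\|_0\le\delta b$. As in [3], order the nonzero entries by decreasing absolute value, and let $\nu_i$ count the rows first touched by the $i$th variable. Expansion gives $\sum_{i\le j}(2\nu_i-4)\ge j$ for every $j\le\|a\|_0$. The triangle inequality in each row, followed by summation by parts, gives

$$\|Ha\|_1\ge\sum_i(2\nu_i-4)|a_i|\ge\|a\|_1.$$

Since $Ha$ has at most $4b$ entries, $\|a\|^2\le4b\|Ha\|^2$. □

### A.6 Proofs of Theorems 3.3 and 3.4

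Since $\bar s\ge1$, we may assume that $l$ is large.

We use the following consequence of Lemma 3.2. Suppose that a $(d,t,A)$-system with $A\ge1$ is a diagonal block of $H$, and that at most $d/2$ of its variables are discarded. Let $S$ be the union of $S_v$ over its remaining variables. By (c), the arrays in $Z$ supported on $S$ form a space of dimension at least $d/2$. By (d), every $g$ supported on at most $t$ cells of $S$ satisfies

$$\|g\|\le\sqrt K\,\|a\|+\sqrt K\,\|\partial g\|\le C\sqrt A\,\|\partial g\|.$$

**Theorem 3.3.** Put $\Lambda=\log l$. For a small constant $c_1$, let

$$\mathcal B=\{b>b_0:4^b\le c_1l^{k-1}/\Lambda^3\}.$$

This set is nonempty for large $l$. Its size and its elements are at most $k\Lambda$. Apply Lemma 3.2 to the direct sum of the systems in Lemma 3.3(a) over $b\in\mathcal B$.

There are at most $Cc_1l^{k-1}/\Lambda^2$ variables. Each is discarded with probability at most $\epsilon=C(c_1/\Lambda^2+1/l)$. Block $b$ loses more than $4^b/4$ variables with probability at most $4(2b+1)\epsilon$. These probabilities sum to at most $C\Lambda^2\epsilon$, which is less than one if $c_1$ is small and $l$ is large.

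We thus obtain sets $S^b$, with no line meeting two of them, that have the parameters

$$|S^b|\le C\Lambda4^b,\qquad d_b=4^b/4,\qquad t_b\ge c4^b/\Lambda^4,\qquad A_b\le C\Lambda^2.$$

Put one record in every cell. Add $\lfloor N/(2|\mathcal B||S^b|)\rfloor$ records to each cell of $S^b$. This uses at most $l^k+N/2\le N$ records. Put any remaining records in one cell of $\bigcup_bS^b$. The counts on $S^b$ are at least

$$R_b=\frac N{2|\mathcal B||S^b|}\ge\frac{cN}{\Lambda^24^b},$$

and the other cells on lines meeting $S^b$ have count one.

Consider any pure coding of this table, with condition number $\kappa$. Put $X=\min\{l^{k-1},N/(l\kappa)\}$. We have

$$\frac{d_bR_b}{2kA_b|S^b|l}\ge\frac{cN}{\Lambda^54^bl},\qquad \frac{R_bt_bd_b}{2N}\ge\frac{c4^b}{\Lambda^6}.$$

For a small constant $c_2$, every $b>b_0$ with $4^b\le c_2X/\Lambda^5$ therefore lies in $\mathcal B$ and satisfies the hypothesis of Lemma 3.1. The largest such $b$ gives $\bar s\ge cX/\Lambda^{11}$. If there is no such $b$, then $X\le C\Lambda^5$, and the bound follows from $\bar s\ge1$. □

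**Theorem 3.4.** Use Lemma 3.3(b) with $b=\lfloor c_3l^{k-1}\rfloor$. For small $c_3$ and large $l$, each variable is discarded with probability at most $1/4$. Some outcome therefore discards at most $4b$ variables. It gives a set $S$ with

$$|S|\le Cb,\qquad d=4b,\qquad t\ge cb,\qquad A\le Cb.$$

Since $N\ge2l^k$, there is a table with $N$ records, count one outside $S$, and counts at least $R=N/(2|S|)$ on $S$. The threshold in Lemma 3.1 is at least $cN/(b^2l)$. This is at least $\kappa$ when $c_3$ is small, because $N\ge\kappa l^{2k-1}$. The lemma gives $\bar s\ge cb$. □

### A.7 Proof of Theorem 3.5

A *cross* $Y$ is the union of one row and one column of the table. We show that the codes and counts on a cross determine the whole table.

Let $D=\operatorname{diag}(n)$, and let $E$ have rows $\boldsymbol e(x)^T$. Let $B$ be the $l^2\times(2l-1)$ matrix of indicators of all rows and columns of the table, omitting the column of $Y$. Put $G=B^TDB$. Every count outside $Y$ is an entry of $G$.

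The pure functions are the $D$-orthogonal complement of the range of $B$. If the coding has condition number one, scale it so that $EE^TD$ is the projection onto that complement. Then

$$EE^T=D^{-1}-BG^{-1}B^T.$$

An additive function that vanishes on a cross vanishes everywhere. Hence the square submatrix $B_Y$, formed by the rows indexed by $Y$, is invertible. It follows that $F:=D_Y^{-1}-E_YE_Y^T$ is invertible and

$$G=B_Y^TF^{-1}B_Y. \tag{9}$$

Put $v=\lfloor l^2/10\rfloor$. We count the tables admitting such a coding with at most $v$ nonzeros on some cross. There are $l^2$ crosses and at most $(l+1)^{2l}$ choices of $D_Y$. After deleting or adding zero columns, $E_Y$ has $v$ columns. There are at most $(2lv)^v\le l^{3v}$ choices of $v$ positions containing its nonzeros.

Fix these choices and regard the $v$ entries as variables. By (9) and Cramer's rule, each count outside $Y$ has the form $n(x)=p_x/\det F$. Here $p_x$ and $\det F$ are polynomials of degree at most $4l$. The zero pattern of

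$$p_x-j\det F\qquad(x\notin Y,\ l\le j\le2l)$$

determines the table. There are at most $(5l^4)^v$ such patterns for large $l$.

The number of exceptional tables is consequently at most

$$l^2(l+1)^{2l}(5l^7)^v\le l^{0.9l^2},$$

out of $(l+1)^{l^2}$ tables.

For every other table, every coding with condition number one has at least $l^2/10$ nonzeros on each cross. A cell lies in $2l-1$ of the $l^2$ crosses, so $E$ has at least $l^3/20$ nonzeros. Since $n\ge l$ and $N\le2l^3$, the mean width is at least $l/40$. □
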